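# Learning neural connectivity without noise: integrate-and-fire networks that stay near threshold reveal their own wiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for inferring synapses from spikes usually draw on intrinsic noise or random stimulation, or assume that the recorded activity spans all directions. We ask whether a deterministic network, left to itself, produces enough information. We study densely connected networks of $n$ noise-free leaky integrate-and-fire neurons in discrete time, with unit delays, a known leak and all neurons recorded. The nominal weights are arbitrary up to size conditions, and each synapse carries a frozen Gaussian deviation.

Our main theorem concerns the event that the potentials stay bounded in mean square and that every presynaptic pool keeps a positive density of neurons in a fixed narrow window around threshold. On this event, apart from a failure probability tending to zero, the hinge-loss program of Karbasi, Salavati and Vetterli recovers all but an arbitrarily small fraction of the weights from $n\,\mathrm{polylog}(n)$ time bins. Recovery is to any fixed accuracy, up to one positive factor per neuron. For fully connected balanced random networks with short membrane memory, we prove that the event has probability tending to one. There the guarantee is unconditional, and the recording length is optimal up to a polylogarithmic factor.

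**Keywords** Synaptic connectivity · Deterministic dynamics · Hinge loss · Smoothed analysis

## 1 Introduction

Karbasi et al. (2018) reduce the reconstruction of a network of leaky integrate-and-fire (LIF) neurons to one linear classification problem per neuron. Their question is when the fitted weights describe the real synapses. Their answer assumes that certain Gram matrices of the recorded activity are invertible, and it gives no recording length.

In a recurrent network, this assumption conceals much of the problem, because the examples are produced by the very weights to be learned. A deterministic network may enter a short cycle or move within a subspace, and a longer recording then adds nothing. Mean-field theory does not readily exclude this. Its rigorous forms use up one direction of the random weight matrix per time step, so they stop before time $n$. Learning $n$ weights per neuron requires a time of order $n$ at least.

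We prove two results on the far side of this barrier.

1. **General wiring and leak.** Take a dense wiring diagram, weights with Gaussian variability, and any fixed leak factor below one. If the network stays balanced and near threshold, in the sense of (A1) and (A2) below, then with high probability the hinge-loss program recovers almost all weights, up to scale, from $n\,\mathrm{polylog}(n)$ bins (Theorem 1). Both conditions concern only histograms of potentials within single bins. Nothing is assumed about rank, correlations or mixing.
2. **An unconditional guarantee.** Fully connected balanced random networks with short membrane memory satisfy both conditions for $n^{1.02}$ bins (Theorem 2).

The idea is to split the weights into a coarse part and a very fine part. The fine part matters only to neurons that are almost exactly at threshold, so its randomness is spent slowly. It acts as a supply of coin tosses, which the coarse part amplifies. The amplified tosses keep the activity away from the directions in which the fine part is already known, and this renews the supply.

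## 2 Related work

Van Bussel et al. (2011) reconstruct deterministic LIF networks by solving linear equations built from exact spike times. Memmesheimer et al. (2014) use perceptron learning. As in Karbasi et al. (2018), sufficiently varied activity is a premise of these methods.

For stochastic neurons, consistent graph recovery is proved by Duarte et al. (2019), De Santis et al. (2022) and De Santis (2026). Linkerhägner et al. (2026) study the observation time needed for Hawkes networks. These works seek exact recovery, which we do not, but their models receive new randomness at every moment. Bachschmid-Romano and Opper (2015) and Wakhloo and Mizera (2026) study reconstruction in large random networks by replica and diagrammatic methods.

Long orbits of deterministic random threshold networks have been studied through approximations and simulation (Bastolla and Parisi 1997, 1998). Rigorous mean-field limits cover fixed horizons (Moynot and Samuelides 2002). Gaussian conditioning (Bayati and Montanari 2011; Bolthausen 2014) has been carried to $n/\mathrm{polylog}(n)$ iterations of message passing (Li and Wei 2022). We know of no published recovery guarantee for a noise-free, unstimulated LIF network that derives the required richness of the activity from the dynamics.

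Besides Gaussian conditioning, we borrow three ideas. The weight model is that of smoothed analysis (Spielman and Teng 2004). Lansdell and Kording (2023) treat near-threshold spikes as natural experiments. Our last step compares two threshold functions through their correlations with simple test functions, in the spirit of Chow (1961).

## 3 Model formulation and problem statement

**Neurons' model** Let $y_i(t)\in\{0,1\}$ indicate a spike of neuron $i$ in bin $t$. Put $x_j(t)=2y_j(t)-\nu$, where $\nu\in[0,1]$ is fixed. The usual model has $\nu=0$. Taking $\nu=1$ adds a tonic current that cancels the recurrent input at half activity. From a fixed pattern $y(0)$ and $h(-1)=0$, the network evolves by

$$h_i(t)=\gamma(1-y_i(t))h_i(t-1)+I_i+\sum_j g_{ij}x_j(t),\qquad y_i(t+1)=\mathbf 1\{D_i(t)>0\}. \tag{1}$$

Here $D_i(t)=h_i(t)-\theta_i$ is the *margin*, $\gamma$ is the leak factor, $I_i$ is a constant drive and $\theta_i$ is the threshold. A spike resets the potential to zero.

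**Network model** Neuron $i$ has an arbitrary presynaptic pool $\Gamma_i\subseteq[n]$. For $j\notin\Gamma_i$ we have $g_{ij}=W_{ij}=0$. For $j\in\Gamma_i$,

$$g_{ij}=W_{ij}+Z_{ij}/\sqrt n,$$

where the $Z_{ij}$ are independent standard Gaussians. They are drawn once and are the only source of randomness. Throughout, we assume the following for a constant $b\ge1$.

- (M1) $0\le\gamma\le1-1/b$ and $|I_i|,|\theta_i|\le b\sqrt n$.
- (M2) $W=W'+W''$, where $\operatorname{rank}W'\le b$, $\|W''\|\le b$, and both matrices have entries of size at most $b/\sqrt n$.
- (M3) $\sum_{j\in\Gamma_i}x_j(0)^2\ge n/b$ for every $i$. In particular, $|\Gamma_i|\ge n/(4b)$.

For example, (M2) holds with high probability for a dense random excitatory–inhibitory diagram with finitely many cell types, with $W'$ the mean of $W$. Since $b$ is arbitrary, the variability can be any fixed fraction of the nominal weights.

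**Problem statement** Given $\gamma$, $\nu$ and the raster $y(0),\dots,y(T)$, estimate each row $g_i$ up to a positive factor. This factor cannot be identified, because rescaling $(g_i,I_i,\theta_i)$ changes no spike.

## 4 The inference algorithm

Starting from zero at time $-1$, compute

$$K_i(t)=x(t)+\gamma(1-y_i(t))K_i(t-1),\qquad K_i^0(t)=1+\gamma(1-y_i(t))K_i^0(t-1).$$

Set $\tilde K_i(t)=(K_i(t),K_i^0(t),-1)$, so that $D_i(t)=(g_i,I_i,\theta_i)\cdot\tilde K_i(t)$. With labels $\hat y_i(t)=2y_i(t+1)-1$ and any $\ell\in[1,\infty]$, let $w^{(i)}$ be any solution of

$$\min_{w\in\mathbb R^{n+2}}\ \|w\|_\ell+\sum_{t<T}\max\{0,\,1-\hat y_i(t)\,w\cdot\tilde K_i(t)\}. \tag{2}$$

This is Problem II of Karbasi et al. (2018). For $\ell=1$ it is a linear program.

## 5 Theoretical analysis

We take

$$n(\log n)^{C_*}\le T\le n^{1.02}, \tag{3}$$

where $C_*$ is an absolute constant. The value $6000$ suffices, and neither exponent is optimized.

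### 5.1 General wiring and leak

For constants $a,r>0$, let $\mathcal A$ be the event that both of the following hold in every bin $t<T$.

- (A1) **Balance:** $\sum_iD_i(t)^2\le bn$.
- (A2) **Activity near threshold:** for every $i$, at least $arn$ neurons $j\in\Gamma_i$ have $|D_j(t)|\le r$.

Some condition on the activity is necessary, since a network satisfying (M1)–(M3) can fall silent at once. We assume $r\le r_0(a,b)$, a constant fixed in Appendix A.1. The window $r$ does not shrink with $n$.

**Notation** We write $|\cdot|$ for Euclidean norm or cardinality, and $\|\cdot\|$ for operator norm. The map $P_i$ is the coordinate projection onto $\Gamma_i$. Define

$$N_A(v,s)=\#\{j\in A:|v_j|\le s\},\qquad N=N_{[n]}.$$

A small constant $\varepsilon_0$ is fixed in Appendix A.3. Constants $c,C$ may depend on $a,b,r,\varepsilon_0$, and $n$ is large. Put

$$\lambda=\log n,\quad L=\lceil\lambda^2\rceil,\quad \rho=n/T,\quad \sigma=\rho^{5/3},$$
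$$\omega=\sigma^{0.02},\quad f=\sigma^{0.66},\quad \delta=\sigma/\lambda^4,\quad k=\sigma^{0.03}n.$$

Thus $\rho=\sigma^{0.6}$. By (3), $\sigma\ge n^{-1/30}$ and $\lambda^{10}\le\sigma^{-0.001}$.

Multiply all voltages by $\sqrt{1+\sigma^2}$. This preserves the raster and changes the constants by factors $1+o(1)$, for which all estimates leave room. We may then write

$$g=J+\sigma G,\qquad J=W+H,$$

where $H$ and $G$ are independent, with $N(0,1/n)$ entries on the synapses and zeros elsewhere.

Given a list of patterns, feed its last $L+1$ members (all of them, if there are fewer) into the potential recursion (1). Start from zero potential and use $J$ in place of $g$. Call the final margin vector the *coarse margin* $v$, and write $\bar K_i$ for the corresponding truncation of $K_i$.

A *history* is a nonempty list of at most $L+1$ patterns ending with $y_{-1}$. A *pseudo-orbit* continues it by patterns $y_0,\dots,y_L$, each $y_t$ differing from $\mathbf 1\{v_{t-1}>0\}$ in at most $fn$ places. An *initial* pseudo-orbit instead has no history and starts at $y_0=y(0)$.

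Call $v$ *dense on* $A$ if $N_A(v,\rho)\ge a\rho n/10$. Call it *$A$-typical* if:

- (T1) $N_A(v,2\rho)\le\lambda\rho(|A|+\omega n)$;
- (T2) $N_A(v,2r)\ge arn/2$ implies that $v$ is dense on $A$;
- (T3) $|A|\ge\varepsilon_0n$ and $|v|^2\le2bn$ together imply $N_A(v,\rho)\ge\rho n/\lambda$.

For a random pattern with independent coordinates, a *seed* is an index $j$ with $\operatorname{Var}x_j\ge1/2$. The first lemma says that a few seeds suffice to make the state typical $L$ steps later, whatever the history.

**Lemma 1** *With probability $1-o(1)$, $H$ has the following properties.*

*(a) For every neuron $i_0$ and subspace $U$ with $\dim U\le k$, there are sets $B_1,\dots,B_n$ of size at most $\omega n$, all empty if $U=\{0\}$, with the following property. For every history and every $A\subseteq[n]$ there is a set $\mathcal G$ of patterns such that:*

- *(i) a random pattern with independent coordinates and at least $\delta n$ seeds in each $\Gamma_i\setminus B_i$ lies in $\mathcal G$ with probability at least $1-\exp(-n^{0.6})$;*
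- *(ii) if a pseudo-orbit with this history has $y_0\in\mathcal G$, and $v_0,\dots,v_{L-1}$ are dense on each $\Gamma_i\setminus B_i$, then $v_L$ is $A$-typical and, at step $L$,*
$$\operatorname{dist}(P_{i_0}\bar K_{i_0},U)\ge\sqrt n/\lambda. \tag{4}$$

*(b) Let $t\le L$. If an initial pseudo-orbit has $v_0,\dots,v_{t-1}$ dense on each $\Gamma_i$, then $v_t$ is typical for $[n]$ and for each $\Gamma_i$, and $|P_i\bar K_i|\ge\sqrt n/\lambda$ at step $t$ for all $i$.*

(See Appendix A.1.) To obtain the seeds, we simulate the network while revealing as little of $G$ as possible.

Start with $H$ known and $V_i(0)=\{0\}$. In bin $t$, let $\hat G_i(t)$ be the projection of $G_i$ onto $V_i(t)$. Let $\hat D_i(t)$ be the margin computed from the simulated raster with weights $J_i+\sigma\hat G_i(t)$.

- If $|\hat D_i(t)|>\lambda\sigma$, set $y_i(t+1)=\mathbf 1\{\hat D_i(t)>0\}$ and leave $V_i$ unchanged.
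- Otherwise *inspect* row $i$. That is, reveal $G_i\cdot K_i(t)$, add $P_iK_i(t)$ to $V_i$, and decide the spike by the true weights.

Let $\mathcal F_t$ be generated by $H$ and the inspections before bin $t$. It determines $y(t)$, $\hat D(t)$ and the coarse margin $v(t)$ of the simulated raster. Given $\mathcal F_t$, the coordinates of $y(t+1)$ are independent. Let $S_t$ be the set of their seeds.

**Lemma 2** *Outside an event of probability $o(1)$, $\mathcal A$ implies the following.*

*(a) The simulated raster is the true one. For all $t<T$, $|D(t)-v(t)|\le C\sigma\sqrt n$ and $N(v(t),2\rho)\le2\lambda\rho n$.*

*(b) For every $A$ with $|A|\ge\varepsilon_0n$, all but $n^{0.6}$ of the bins $t<T$ satisfy*
$$N_A(v(t),\rho)\ge\rho n/\lambda\quad\text{and}\quad|S_t\cap A|\ge\delta n. \tag{5}$$

(See Appendix A.2.) Every large set of neurons therefore keeps tossing coins, and this is enough to identify the weights.

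**Theorem 1** *Fix $a,b,\varepsilon$ and $r\le r_0(a,b)$. Assume (M1)–(M3) and (3). Let $\mathcal R$ be the event that, for all but $\varepsilon n$ neurons $i$, every solution $w^{(i)}$ of (2) admits a factor $c_i>0$ with*
$$|c_iw^{(i)}_j-g_{ij}|\le\varepsilon/\sqrt n\quad\text{for all but }\varepsilon n\text{ indices }j\in[n].$$
*Then $\Pr(\mathcal A\setminus\mathcal R)\to0$ as $n\to\infty$, uniformly over the networks allowed.*

(See Appendix A.3.) Outside the exceptional pairs, absent synapses receive rescaled weights of size at most $\varepsilon/\sqrt n$. Synapses with $|g_{ij}|>2\varepsilon/\sqrt n$ receive larger weights, of the correct sign.

### 5.2 Balanced random networks

We now remove the conditions on the activity, under two conditions on the network.

- (B1) $\Gamma_i=[n]$ for all $i$, and $\nu=1$.
- (B2) $\gamma$, $\|W\|$ and all $|I_i|,|\theta_i|$ are at most $\gamma_0$.

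**Theorem 2** *There is an absolute constant $\gamma_0>0$ such that the following holds under (M1)–(M3), (B1), (B2) and (3). For $a=1/4$, $b\ge16$ and any fixed $r\le r_0(a,b)$, we have $\Pr(\mathcal A)\to1$. Hence $\Pr(\mathcal R)\to1$ for every $\varepsilon>0$.*

(See Appendix A.4.)

**Remark 1** No estimator can manage with $o(n)$ bins. Take $W=0$ in Theorem 2, so that the signs of $g$ are $n^2$ fair bits. An estimate as accurate as in $\mathcal R$ has, with high probability, at most $3\varepsilon n^2$ wrong signs. There are only $2^{nT}$ rasters. For $\varepsilon<1/6$, the success probability is therefore at most $2^{nT-(1-H_2(3\varepsilon))n^2}+o(1)$, where $H_2$ is the binary entropy.

## 6 Conclusion and future work

In the networks studied here, neither noise nor stimulation is needed for reconstruction. Frozen synaptic variability suffices as long as the network operates near threshold, and an existing convex program extracts the weights.

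The results are asymptotic, with constants too large for practical use. We have verified (A1) and (A2) only under (B1) and (B2). Doing so for long membrane memory appears to require a stability theory for the corresponding mean-field equations. Recovery of every single synapse, heterogeneous delays and hidden neurons also remain open in the noise-free setting.

## Appendix A. Proofs of Theorems and Lemmas

We use the usual Chernoff, Bernstein, Azuma–Hoeffding and Berry–Esseen bounds, and three further facts.

- (F1) Suppose independent isotropic Gaussian rows are revealed along adaptively chosen directions. Their components orthogonal to those directions remain independent isotropic Gaussians.
- (F2) Let $x$ have independent coordinates in an interval of length 2, and let $F$ be convex and 1-Lipschitz on the resulting cube. Then $\Pr(|F-\mathbb EF|>s)\le Ce^{-cs^2}$ (Talagrand 1995). For $F\ge0$ the same bound holds around $(\mathbb EF^2)^{1/2}$.
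- (F3) $1-\operatorname{erf}(\zeta/\sqrt2)^2\ge e^{-2\zeta^2/\pi}$ (Pólya 1949).

With probability $1-o(1)$, the matrices $H$ and $G$ have norm at most 3 and entries of size at most $\lambda/\sqrt n$. We begin with two auxiliary results.

**Lemma 3** *Let $x$ have independent coordinates in $\{-\nu,2-\nu\}$. Let the matrix $M$ have norm at most $C$ and entries of size at most $Cn^{-0.4}$. Suppose $\operatorname{Var}(M_i\cdot x)\ge\delta/20$ for all but $\sqrt n$ rows. Fix $o\in\mathbb R^n$, $R\subseteq[n]$ and $s\in[\delta,\rho]$, and put $q=o+(W'+M)x$. With probability at least $1-\exp(-n^{0.6})$,*
$$c\frac s\rho N_R(q,2\rho)-\sigma^2n\ \le\ N_R(q,s)\ \le\ C\frac s\rho N_R(q,2\rho)+\sigma^2n.$$

*Proof* Since $W'$ has bounded rank, the possible values of $o+W'x$ have a $1/n$-net of polynomial size. Fix a net point $o'$ and a smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. For $u\in\{s/4,2s,\rho/2,4\rho\}$ put
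$$\Psi_u(x)=\sum_{i\in R}\chi\big((o'_i+M_i\cdot x)/u\big).$$

For each nonexceptional row, Berry–Esseen replaces $o_i'+M_i\cdot x$ by a Gaussian with some mean $m$ and variance $\beta\ge\delta/20$. The error is at most $Cn^{-0.4}\delta^{-1/2}\le\sigma^3$. If $|m|\le\beta/\rho$, the Gaussian density varies by a bounded factor on $[-8\rho,8\rho]$. Otherwise this interval has mass at most $\sigma^3$, because $\sqrt\beta/\rho\ge\sigma^{-0.09}$. So there is a number $Y$, independent of $u$, with
$$cuY-C\sigma^3n\le\mathbb E\Psi_u\le CuY+C\sigma^3n.$$

The Hessian of $\Psi_u$ has norm at most $C/u^2$. Add $Cu^{-2}|x+(\nu-1)\mathbf 1|^2$, which is constant on patterns. The result is convex and $C\sqrt n/u^2$-Lipschitz on the cube. By (F2), $|\Psi_u-\mathbb E\Psi_u|\le\sigma^3n$ except with probability $C\exp(-c\sigma^6\delta^4n)\le\exp(-n^{0.65})$.

Take a union bound over the net. At the net point nearest to $o+W'x$ we have $\Psi_{s/4}\le N_R(q,s)\le\Psi_{2s}$ and $\Psi_{\rho/2}\le N_R(q,2\rho)\le\Psi_{4\rho}$. The claim follows. □

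From now on, $\kappa=\sqrt{2/\pi}$.

**Lemma 4** *Let $H$ have independent $N(0,1/n)$ entries. There are absolute constants $p$ and $\beta>0$ such that, with probability $1-o(1)$,*
$$\|\Delta_pH\cdots\Delta_1H\|\le1/2$$
*for all diagonal matrices $\Delta_l$ whose diagonal entries lie in $[0,1]$ and, with at most $\beta n$ exceptions each, within $\beta$ of $\kappa$.*

*Proof* Bai and Yin (1986) prove $\limsup_n\|H^j\|\le j+1$ for each fixed $j$. Choose $p$ with $\kappa^p(p+2)^3\le1/4$, and assume $\|H^j\|\le j+2$ for $j\le p$.

Fix $\eta>0$ and $1\le j\le p$. The matrix $H$ has the law of $OHO^\top$, where $O$ is an independent uniform rotation. For unit vectors $u,u'$, the function $O\mapsto u^\top OH^jO^\top u'$ is $2(j+2)$-Lipschitz. Its mean is $(u\cdot u')\operatorname{tr}(H^j)/n$, and $\operatorname{tr}(H^j)/n\to0$ in probability by Wick's formula. By concentration on $SO(n)$ (Meckes 2019), its modulus exceeds $\eta/2$ with probability at most $2e^{-c(p,\eta)n}$.

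The $\beta n$-sparse unit vectors have a $1/4$-net of size $\exp(C\beta\log(1/\beta)n)$. So for small $\beta$, with probability $1-o(1)$, every $\beta n\times\beta n$ submatrix of each $H^j$ has norm at most $\eta$.

Each $\Delta_l$ is within $\beta$ of a matrix $\kappa(I+E_l)$ of norm at most 1. Here $E_l$ is diagonal, $\|E_l\|\le1$, and $E_l$ has at most $\beta n$ nonzero entries. Expand the product. The terms with at most one factor $E_l$ contribute at most $\kappa^p(p+2)^3$. Every other term contains a block $E_lH^jE_{l'}$. The norm is therefore at most $1/4+6^p\eta+p3^p\beta$. Choose $\eta$ small, and then $\beta$. □

### A.1 Proof of Lemma 1

**Step 1: exploring many pseudo-orbits.** Describe each step of a pseudo-orbit by at most $fn$ positions and the values written there. A *batch* consists of a history, a test set $A$, and descriptions of $M_0=\lceil1/\sigma\rceil$ pseudo-orbits, which we call *replicas*. A *code* is a list of batches. The number of codes with $M$ replicas is at most
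$$\big[(2n+1)^{fn(L+1)}\,2^{(L+3)n/M_0}\big]^M\le\exp(M\sigma^{0.655}n). \tag{6}$$

Fix a code and run its replicas in order, revealing $H$ on a growing subspace $V$. Let $\Pi_i$ be the projection onto $P_iV$. At the start of each batch, set
$$B_i=\{j:(\Pi_i)_{jj}>1/\lambda\},$$
and then add the vectors $x$ of the history to $V$.

At step $t$ of a replica, put
$$d^{(i)}=\operatorname{dist}(P_ix_t,P_iV)^2/n,\qquad d_t=\min_id^{(i)}.$$
By (F1), $v_{t,i}=\mu_i+\sqrt{d^{(i)}}z_i$, where $\mu$ is known and the $z_i$ are new independent standard Gaussians. (Take $z_i=0$ if $d^{(i)}=0$.) For $t<L$, the vector $x_{t+1}$ therefore has conditionally independent coordinates. Write $x_{t+1}=m+\xi$, where $m$ is its conditional mean.

Add $x_t$ to $V$ and then, if $t<L$, add $m$. The enlarged projections $\Pi_i'$ are determined before $z$ is seen. One batch adds at most $3(L+1)M_0\le\sigma^2n$ dimensions.

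Call a replica *deviant* if one of the following occurs at some step.

- A count $N_{A'}(v_t,s)$ differs from its conditional mean $\bar N$ by more than $\omega(\bar N+\rho n)$. Here $A'$ is $A$, $[n]$ or some $\Gamma_i\setminus B_i$, and $s\in\{\rho,2\rho,r/2,2r\}$.
- For some $i$, $|\Pi_i'P_i\xi|$ or $|(I-\Pi_i')P_i\xi|$ differs from its conditional root mean square by more than $\sigma^{0.322}\sqrt n$.
- $|z|^2>4n$.

By Bernstein's inequality and (F2), a replica is deviant with conditional probability at most $\exp(-\sigma^{0.65}n)$. So at least half of $M$ replicas are deviant with probability at most $2^M\exp(-M\sigma^{0.65}n/2)$.

Combine this with (6) and sum over $M$. With probability $1-o(1)$, *in every code fewer than half of the replicas are deviant*. The same count shows that no initial pseudo-orbit, explored alone from $V=\{0\}$, is deviant. Fix such an $H$. The rest of the proof uses no further randomness of $H$.

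**Step 2: amplification.** Consider a nondeviant replica. Suppose $d_t\ge\delta/8$ and $N_{\Gamma_i\setminus B_i}(v_t,\rho)\ge\alpha\rho n$ for all $i$, where $\alpha$ is a constant. We claim that
$$d_{t+1}\ge(1-o(1))(\alpha/\kappa)^{1.274}\,d_t^{0.637}. \tag{7}$$

Put $\zeta_j=\mu_j/\sqrt{d^{(j)}}$ and $e_j=\exp(-(1-\rho^2/d_t)\zeta_j^2/2)$. Integrating the Gaussian density and using $\cosh u\le e^{u^2/2}$ gives
$$\Pr(|v_{t,j}|\le\rho)\le\kappa\rho e_j/\sqrt{d_t}.$$
The counts are close to their means, so
$$\frac1n\sum_{j\in\Gamma_i\setminus B_i}e_j\ge(1-o(1))\alpha\sqrt{d_t}/\kappa.$$

Now $\rho^2/d_t\to0$ and $4/\pi<1.274$. Hence (F3) gives $\operatorname{Var}\xi_j\ge e_j^{1.274}$ unless position $j$ is overwritten. By Jensen's inequality,
$$\frac1n\sum_{j\in\Gamma_i\setminus B_i}\operatorname{Var}\xi_j\ge(1-o(1))(\alpha\sqrt{d_t}/\kappa)^{1.274}-f.$$
The current batch has added at most $\sigma^2n$ dimensions, so
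$$\mathbb E|(I-\Pi_i')P_i\xi|^2=\sum_{j\in\Gamma_i}\big(1-(\Pi_i')_{jj}\big)\operatorname{Var}\xi_j\ge\Big(1-\frac1\lambda\Big)\sum_{j\in\Gamma_i\setminus B_i}\operatorname{Var}\xi_j-\sigma^2n. \tag{8}$$

Because $m$ has been added to $V$, the next value of $nd^{(i)}$ equals $|(I-\Pi_i')P_i\xi|^2$. The errors $f$, $\sigma^2$ and $(\sigma^{0.322})^2$ are negligible compared with $d_t^{0.637}\ge\sigma^{0.638}$. This proves (7).

Iterate (7) with $\alpha=a/10$. There is a constant $d_*=d_*(a,b)>0$ such that $d_0\ge\delta/8$ and density at steps $0,\dots,L-1$ imply $d_L\ge d_*$. An initial pseudo-orbit has $d_0\ge1/b$ by (M3), so it has $d_t\ge d_*$ whenever the earlier steps are dense. Set
$$r_0=\min\{ad_*/100,\ 1/10\}.$$

**Step 3: in a nondeviant replica, $d_t\ge d_*$ implies typicality.** Each $v_{t,j}$ has a conditional density that is bounded by $C$ and is $1/(4d_*)$-Lipschitz. The bound gives (T1).

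If $N_A(v_t,2r)\ge arn/2$, then $\bar N_A(2r)\ge arn/3$. Hence
$$\frac{\bar N_A(\rho)}{2\rho}\ge\frac{\bar N_A(2r)}{4r}-\frac{rn}{d_*}\ge\frac{an}{16},$$
which gives (T2).

If $|v_t|^2\le2bn$, then $|\mu|^2\le Cn$, since $d^{(j)}\le4$ and $|z|^2\le4n$. When $|A|\ge\varepsilon_0n$, half of the indices in $A$ therefore have $|\mu_j|\le C$. Thus $\bar N_A(\rho)\ge c\rho n$, which gives (T3).

Finally, $\bar K_i-x_t$ is a combination of earlier patterns, so it lies in $V$. Therefore
$$\operatorname{dist}(P_i\bar K_i,P_iV)\ge\sqrt{d_*n}. \tag{9}$$
Applying this step to initial pseudo-orbits proves part (b).

**Step 4: a greedy construction.** Fix $i_0$ and $U$. Call a replica a *counterexample* if it has $d_0\ge\delta/8$, is dense on each $\Gamma_i\setminus B_i$ at steps $0,\dots,L-1$, and violates a conclusion of (ii). Starting from the empty code, append batches consisting entirely of counterexamples for as long as possible. Always take the first available choice in a fixed ordering.

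By Steps 2 and 3, a nondeviant counterexample must violate (4). We claim there are at most $2u$ of these, where $u=\dim U$.

Otherwise take $2u+1$ of them and consider their vectors $P_{i_0}\bar K_{i_0}/\sqrt n$. By (9), the Gram determinant is at least $d_*^{2u+1}$. The vectors have bounded norm and lie within $1/\lambda$ of $U$. So their squared singular values sum to at most $C(2u+1)$, and the smallest $u+1$ of them sum to at most $(2u+1)/\lambda^2$. By the inequality of arithmetic and geometric means, the determinant is at most $(3C)^u(2/\lambda^2)^{u+1}$. For large $n$ this is a contradiction.

More than half of all replicas are nondeviant, so the construction stops with at most $4u$ replicas. The final $V$ has dimension at most $12(L+1)k\le\omega n/\lambda$. It defines sets $B_i$ of size at most $\omega n$, which are empty if $u=0$.

Now fix a history and a set $A$. Begin a further batch, and add counterexamples until none is available. This happens before the batch is complete. Let $\mathcal G$ be the set of patterns with $d_0\ge\delta/8$ relative to the resulting subspace. Then (ii) holds by maximality.

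For a random pattern as in (i), the estimate (8) gives $\mathbb E\operatorname{dist}(P_ix,P_iV)^2\ge\delta n/3$ for each $i$. Applying (F2) and a union bound over $i$ proves (i). □

### A.2 Proof of Lemma 2

**Step 1: preparations.** Fix an $H$ that satisfies Lemma 1, the norm and entry bounds, and the following property:

> (∗) For every $S\subseteq[n]$, at most $\sqrt n$ rows have both $|S\cap\Gamma_i|\ge\delta n$ and $\sum_{j\in S}(W''+H)_{ij}^2<\delta/4$.

For a given $S$, the rows do this independently, each with probability at most $e^{-c\delta n}$. So (∗) fails with probability at most $4^ne^{-c\delta n^{3/2}}=o(1)$.

Compute $D(t)$ along the simulated raster. Given $\mathcal F_t$, the difference $D_i(t)-\hat D_i(t)$ is a centered Gaussian with standard deviation
$$\sigma\operatorname{dist}(P_iK_i(t),V_i(t))/\sqrt n\le C\sigma. \tag{10}$$
With probability $1-o(1)$, all these differences have size at most $\lambda\sigma$. The simulated raster is then the true one.

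Also $|G_i\cdot K_i(t)|\le\sum_s\gamma^s|(Gx(t-s))_i|$, and truncating the memory changes a margin by at most $n^{-10}$. Hence $|D(t)-v(t)|\le C\sigma\sqrt n$ whenever $\|G\|\le3$.

Put $\Lambda=2L+2$, let $V_i(t)=\{0\}$ for $t<0$, and define $X_t=\{i:\dim V_i(t-\Lambda)>k\}$. Let $\mathcal E_t\in\mathcal F_t$ be the event that:

- (E0) $\|\hat G(t)\|\le4$, the entries of $\hat G(t)$ have size at most $n^{-0.4}$, and $|\hat D(t)-v(t)|\le2\lambda\sigma\sqrt n$;
- (E1) $|v(t)|^2\le2bn$, and $N_{\Gamma_i}(v(t),2r)\ge2arn/3$ for all $i$;
- (E2) $v(t)$ is typical for $[n]$ and for all $\Gamma_i$;
- (E3) $N(v(t),\sigma^{2/3})\le\lambda^2\sigma^{2/3}n$;
- (E4) $\operatorname{dist}(P_iK_i(t),V_i(t-\Lambda))\ge\sqrt n/(2\lambda)$ for all $i\notin X_t$;
- (E5) $|S_t\cap\Gamma_i|\ge\delta n$ for all $i$.

Write $\mathcal E_{<t}=\bigcap_{s<t}\mathcal E_s$.

We have $\hat G(t)=\mathbb E[G\mid\mathcal F_t]$. Apply Doob's inequality to $\mathbb E[\|G\|\mathbf 1_{\|G\|>3}\mid\mathcal F_t]$, and likewise to the largest entry. This shows that (E0) holds for all $t$ with probability $1-o(1)$. The bound on $D-v$ shows that $\mathcal A$ implies (E1). It remains to propagate (E2)–(E5).

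If row $i$ is inspected in bin $t$, or if $y_i(t+1)\ne\mathbf 1\{v_i(t)>0\}$, then
$$|v_i(t)|\le\sigma^{2/3}\quad\text{or}\quad|\hat D_i(t)-v_i(t)|\ge\sigma^{2/3}/2.$$
On $\mathcal E_t$ there are at most $17\lambda^2\sigma^{2/3}n\le fn$ such rows. Consequently, on $\mathcal E_{<t}$, the raster up to bin $t$ obeys the pseudo-orbit rule, and $|X_t|\le fnT/k\le\omega n$. By (E1) and (E2), each earlier $v(s)$ is dense on every $\Gamma_i$.

Below, *negligible* means a conditional probability of at most $n^C\exp(-n^{0.6})$.

**Step 2: typicality.** Let $t>L$, and let $A$ be $\mathcal F_{t-L-1}$-measurable. Apply Lemma 1(a) with $U=\{0\}$, the history ending in bin $t-L-1$, and $y_0=y(t-L)$. The seeds are supplied by (E5). Given $\mathcal F_{t-L-1}$, it is therefore negligible that $\mathcal E_{<t}$ holds and $v(t)$ is not $A$-typical.

This gives (E2) for $t>L$. For $t\le L$, use Lemma 1(b).

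**Step 3: finer scales.** Let $t\ge1$ and condition on $\mathcal F_{t-1}$. On $\mathcal E_{t-1}$, properties (∗), (E0) and (E5) allow us to apply Lemma 3 to $x(t)$ with either $M=W''+H$ or $M=W''+H+\sigma\hat G(t-1)$.

If row $i$ was not inspected in bin $t-1$, then $y_i(t)$ is known. So $v_i(t)$ is a known offset plus $J_i\cdot x(t)$. For each of the at most $fn$ inspected rows, the offset takes one of two known values. Apply Lemma 3 to the uninspected rows, and twice to the inspected rows. Up to a negligible event,
$$N(v(t),\sigma^{2/3})\le C\frac{\sigma^{2/3}}\rho\big(N(v(t),2\rho)+2fn\big)+3\sigma^2n.$$
Together with (E2), this gives (E3).

Next let $A$ be $\mathcal F_{t-1}$-measurable. Assume $\mathcal E_{<t}$, and assume (E0) and (E4) in bin $t$. We claim that, up to an event that is negligible given $\mathcal F_{\max(t-L-1,0)}$,
$$N_A(v(t),\rho)\ge\rho n/\lambda\quad\Longrightarrow\quad|S_t\cap A|\ge\delta n. \tag{11}$$

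Obtain $R$ from $A$ by removing $X_t$ and all rows inspected in bins $t-\Lambda,\dots,t-1$. We lose three groups of near-threshold rows.

- By Step 2 and (T1), $N_{X_t}(v(t),\rho)\le2\lambda\omega\rho n$.
- At most $\Lambda fn$ rows were recently inspected.
- At most $4\lambda^2\sigma^{0.8}n$ rows have $|\hat D_i(t)-v_i(t)|>\rho$.

Each quantity is $o(\rho n/\lambda)$. Hence $N_R(\hat D(t),2\rho)\ge\rho n/(2\lambda)$.

For $i\in R$, the value $\hat D_i(t)$ is a known offset plus $(J+\sigma\hat G(t-1))_i\cdot x(t)$. Lemma 3 gives
$$N_R(\hat D(t),\sigma/\lambda^2)\ge c\sigma n/\lambda^3-\sigma^2n\ge\delta n.$$
For these rows $V_i(t)=V_i(t-\Lambda)$, so by (E4) the standard deviation (10) is at least $\sigma/(2\lambda)$. They are inspected, and they fire with probability $1/2+o(1)$. They are therefore seeds, which proves (11). Taking $A=\Gamma_i$ gives (E5), once (E4) is known.

**Step 4: avoiding the known directions.** For $t\le\Lambda$ we have $V_i(t-\Lambda)=\{0\}$. Then (E4) follows from Lemma 1(b), or from (4) applied as in Step 2.

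Let $t>\Lambda$ and $i_0\notin X_t$, and take $U=V_{i_0}(t-\Lambda)$. The sets $B_i$ of Lemma 1 are $\mathcal F_{t-\Lambda}$-measurable. Work on $\mathcal E_{<t}$ and discard negligible events.

By Step 2, $v(s)$ is typical for each $\Gamma_i\setminus B_i$ when $t-L-1\le s<t$. By (E1), the bound $|B_i|\le\omega n$ and (T2), it is dense on these sets. By (11) in bin $t-L-1$, each of them contains $\delta n$ seeds of $y(t-L)$. Lemma 1(a) now gives (4), and hence (E4).

**Step 5: conclusion.** In bin 0, the coordinates of $v(0)=\hat D(0)$ are independent Gaussians of variance at least $1/b$. Chernoff's bound gives (E3). The argument for (T2), with $\sigma/\lambda^2$ in place of $\rho$, shows that (E1) implies (E5). Both statements hold outside a set of matrices $H$ of probability $o(1)$.

A union bound over the first failing bin now gives $\Pr(\mathcal A\setminus\mathcal E_{<T})\to0$. This proves (a).

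For (b), fix $A$ with $|A|\ge\varepsilon_0n$. Call a bin $t>L$ *bad* if $\mathcal E_{<t+1}$ holds and (5) fails. Badness is $\mathcal F_t$-measurable. By Step 2, (T3) and (11), its probability given $\mathcal F_{t-L-1}$ is at most $e^{-\sqrt n}$.

The probability of finding $\lceil2\sqrt n\rceil$ bad bins in a single residue class modulo $L+1$ is therefore at most $(Te^{-\sqrt n})^{\lceil2\sqrt n\rceil}\le e^{-n}$. A union bound over the $2^n$ sets $A$ finishes the proof. □

### A.3 Proof of Theorem 1

We may assume $\varepsilon\le1$. It suffices to prove the claim with accuracy $2\varepsilon/\sqrt n$. Fix a row $i$ and put $\varphi_j=\sqrt nJ_{ij}$.

A *violation* for $w$ consists of $q\le1/\varepsilon_0$ disjoint sets $A_1,\dots,A_q\subseteq[n]\setminus\{i\}$, each of size at least $\varepsilon_0n$, and signs $s_1,\dots,s_q$, such that
$$\sum_ls_lw_{j_l}\le0\quad\text{and}\quad\sum_ls_l\varphi_{j_l}\ge\varepsilon_0\qquad\text{for all choices }j_l\in A_l. \tag{12}$$

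**Step 1: a vector with no violation is accurate.** With probability $1-o(1)$, every row has $\sum_j\varphi_j^2\le Cn$ and at least $n/(8b)$ indices with $|\varphi_j|\ge1/2$. Choose $R=R(b,\varepsilon)\ge1$ so that at most $\min\{\varepsilon/4,1/(16b)\}n$ indices have $|\varphi_j|>R$. Put
$$Q=\lceil2R/\varepsilon\rceil,\qquad\eta=\frac{\varepsilon}{8(R+1)}.$$

By pigeonholing, there is a set of $c(b,\varepsilon)n$ indices on which $\varphi$ is within $\eta$ of a number $\varphi_*$, where $1/2\le|\varphi_*|\le R$. After negating both $\varphi$ and $w$ if necessary, $\varphi_*>0$. Let $w_*$ be a median of $w$ on this set. Split the set into halves $A^+$ and $A^-$, with $w\ge w_*$ on $A^+$ and $w\le w_*$ on $A^-$.

If $w_*\le0$, then $A^-$ alone gives a violation. So we may put $c_i'=\varphi_*/w_*>0$.

Suppose $\varepsilon n/4$ indices satisfy $|\varphi_j|\le R$ and $c_i'w_j<\varphi_j-\varepsilon$. For each of them there is an integer $p$, with $|p|\le2Q(R+1)$, such that
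$$c_i'w_j\le p\varphi_*/Q\le\varphi_j-\varepsilon/2.$$
A constant fraction of them share the same $p$. From these choose $Q$ sets, with sign $+$. If $p>0$, add $p$ subsets of $A^+$ with sign $-$. If $p<0$, add $|p|$ subsets of $A^-$ with sign $+$.

The first sum in (12) is then at most $pw_*-pw_*=0$. The second is at least $Q\varepsilon/2-|p|\eta\ge Q\varepsilon/4$. For sufficiently small $\varepsilon_0=\varepsilon_0(b,\varepsilon)\le\varepsilon/2$, the sets can be chosen disjoint and of the required size, which gives a violation.

The case $c_i'w_j>\varphi_j+\varepsilon$ is symmetric: reverse the signs and exchange $A^+$ with $A^-$. Thus $|c_i'w_j-\varphi_j|\le\varepsilon$ for all but $\varepsilon n$ indices. Since $\sigma|G_{ij}|\le\varepsilon/\sqrt n$, the factor $c_i=c_i'/\sqrt n$ has the required accuracy.

**Step 2: most neurons often approach threshold.** Call $i$ *active* if $|v_i(t)|\le\rho$ in at least $n/(2\lambda)$ bins. Recall that $\rho T=n$. If $\varepsilon_0n$ neurons were inactive, summing (5) over time for this set would give a contradiction. So fewer than $\varepsilon_0n$ neurons are inactive.

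Let $\pi_t=\Pr(|v_i(t)|\le\rho\mid\mathcal F_{t-1})$. By Azuma's inequality, with probability $1-o(1)$ every active neuron has
$$\sum_t\pi_t\ge n/(2\lambda)-n^{0.6}. \tag{13}$$

**Step 3: a violation causes many misses.** Fix $i$ and a vector $w$ with a violation. Let $F(u)$ be $u/(2\rho)$ clipped to $[-1,1]$. Call bin $t$ a *miss* if
$$F(v_i(t))\ne\operatorname{sign}(w\cdot\tilde K_i(t)).$$
Let $p_t$ be the probability of a miss given $\mathcal F_{t-1}$.

Condition on $\mathcal F_{t-1}$, and suppose that each $A_l$ contains $m=\lceil\delta n\rceil$ members of $S_{t-1}$. From these form $m$ disjoint tuples $(j_1,\dots,j_q)$.

For one tuple, let $E^+$ be the event that, in bin $t$, exactly its members with $s_l=+$ fire. Let $E^-$ be the event that exactly its other members fire. The coordinates are seeds, so $\Pr(E^+)\Pr(E^-)\ge8^{-q}$. Put
$$\zeta=\Pr(E^-)\mathbf 1_{E^+}-\Pr(E^+)\mathbf 1_{E^-}.$$
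For any function $\Phi$ of $y(t)$,
$$\mathbb E[\zeta\Phi]=\Pr(E^+)\Pr(E^-)\,\mathbb E[\Phi^+-\Phi^-],$$
where $\Phi^\pm$ is $\Phi$ with the tuple set according to $E^\pm$.

The tuple excludes $i$, so it does not affect the reset. By (12), switching from $E^-$ to $E^+$ cannot increase $w\cdot\tilde K_i(t)$, and it increases $v_i(t)$ by at least $2\varepsilon_0/\sqrt n$. When $|v_i(t)|\le\rho$, both modified values lie in the linear range of $F$.

Let $Y$ be the sum of the $m$ variables $\zeta$. We obtain
$$\mathbb E\big[Y\big(F(v_i(t))-\operatorname{sign}(w\cdot\tilde K_i(t))\big)\big]\ge\frac{cm\pi_t}{\rho\sqrt n}.$$
The variables $\zeta$ are independent, centered and bounded by 1. By Hoeffding's inequality, the left side is at most $2\lambda\sqrt m\,p_t+4me^{-\lambda^2/2}$. Hence
$$p_t\ge c\sqrt\delta\,\pi_t/(\lambda\rho)-n^{-2}.$$

By Lemma 2(b), this applies in all but $qn^{0.6}$ bins. For active $i$, (13) then gives
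$$\sum_tp_t\ge\frac{c\sqrt\delta\,n}{\lambda^2\rho}-1\ge\sigma^{-0.09}n.$$

The process $\exp\big(-\#\text{misses}+(1-e^{-1})\sum_tp_t\big)$ is a supermartingale. So the probability that $\sum_tp_t\ge\sigma^{-0.09}n$ while there are at most $\sigma^{-0.09}n/2$ misses is at most $\exp(-c\sigma^{-0.09}n)$.

Consider the grid of spacing $n^{-2}$ in $[-n^2,n^2]^{n+2}$. It has $e^{O(n\lambda)}$ points, so a union bound applies. Outside an event of probability $o(1)$, $\mathcal A$ implies that *for every active neuron, every grid point with a violation has more than $\sigma^{-0.09}n/2$ misses*.

**Step 4: solutions of (2) have few misses.** Call bin $t$ *close* for neuron $i$ if $|v_i(t)|\le2\rho$ or $|D_i(t)-v_i(t)|>\rho$. By Lemma 2(a), there are at most $3\lambda n^2$ close pairs $(i,t)$. Thus all but $3n/\lambda$ neurons have at most $\lambda^2n$ close bins. Fix such a neuron that is also active.

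In a bin that is not close, $|D_i(t)|\ge\rho$ and $F(v_i(t))=\hat y_i(t)$. The vector $(g_i,I_i,\theta_i)/\rho$ therefore has hinge loss 0 in these bins and at most 1 in the others. Its $\ell$-norm is at most $C\sqrt n/\rho\le n$. So any solution $w$ of (2) has objective value at most $2\lambda^2n$. In particular, it lies in the box covered by the grid.

Suppose $w$ has a violation. Round it to a grid point $w'$, downward on the sets with sign $+$ and upward on those with sign $-$. Then $w'$ has the same violation, and $|(w-w')\cdot\tilde K_i(t)|\le1/2$ for all $t$.

A miss of $w'$ thus requires either a close bin or a hinge loss of at least $1/2$ for $w$. So $w'$ has at most $5\lambda^2n$ misses, contradicting Step 3. Hence $w$ has no violation, and Step 1 applies. At most $\varepsilon_0n+3n/\lambda\le\varepsilon n$ neurons were excluded. □

### A.4 Proof of Theorem 2

The constants $C$ in this proof are absolute. For a small constant $\tau$, call $v$ *regular* if
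$$N(v,\rho)\ge(1-\tau)\kappa\rho n\quad\text{and}\quad N(v,r/2)\ge rn/3.$$
We show that regularity propagates.

Return to the exploration in Appendix A.1 with $U=\{0\}$, so that every $B_i$ is empty. By (B1), all rows share one projection $\Pi$. Put $u_t=\Pi x_t$, so that $d_t=1-|u_t|^2/n$. By (B2) and $\|H\|\le3$,
$$v_t=Hx_t+o_t,\qquad\mu=Hu_t+o_t,\qquad|o_t|\le C\gamma_0\sqrt n. \tag{14}$$

Consider a nondeviant replica with $d_0\ge\delta/8$ whose margins $v_0,\dots,v_{L-1}$ are regular. By (7), $d_{t+1}\ge(1-2\tau)d_t^{0.637}$. Hence $d_t\ge1-7\tau$ for $t\ge L/2$.

Let $\psi_t(s)=\operatorname{erf}(s/\sqrt{2d_t})$, applied coordinatewise. For these $t$ it is 1-Lipschitz. The mean $m$ equals $\psi_t(\mu)$ except at the overwritten positions. Moreover $u_{t+1}=m+\Pi'\xi$ and $\mathbb E|\Pi'\xi|^2\le\dim V\le\omega n$. Therefore
$$|u_{t+1}-\psi_t(Hu_t)|\le C(\gamma_0+\sqrt\omega)\sqrt n. \tag{15}$$

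Write $\psi_t(Hu_t)=\Delta_tHu_t$, where $\Delta_t$ is diagonal with entries $\psi_t(s)/s\in[0,1]$ evaluated at the coordinates $s$ of $Hu_t$. Since $|Hu_t|^2\le63\tau n$, at most $63\sqrt\tau\,n$ coordinates exceed $\tau^{1/4}$ in size. On the other coordinates, the entries of $\Delta_t$ tend uniformly to $\kappa$ as $\tau\to0$. Fix $\tau\le1/100$ small enough for Lemma 4 to apply.

Iterating (15) in blocks of $p$ steps now gives $|u_L|\le C(\gamma_0+\sqrt\omega)\sqrt n$. By (14), at step $L$,
$$|\mu|^2\le C_0(\gamma_0^2+\omega)n$$
for an absolute constant $C_0$.

For $d_L\in[1/2,1]$ we have $\Pr(|v_{L,j}|\le s)\ge\kappa s\exp(-\mu_j^2-s^2)$. Jensen's inequality gives
$$\bar N(s)\ge\kappa sn\exp\big(-C_0(\gamma_0^2+\omega)-s^2\big).$$
Choose $\gamma_0$ so that $C_0\gamma_0^2\le\tau/2$ and so that $|o_t|\le\sqrt n/2$ in (14). Taking $s=\rho$ and $s=r/2$ shows that $v_L$ is regular.

An initial pseudo-orbit has $d_0=1$ and $u_0=0$. The same argument therefore shows, by induction, that every one of its steps is regular.

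In Step 4 of Appendix A.1, with $U=\{0\}$, we may thus add a further conclusion to (ii): if $v_0,\dots,v_{L-1}$ are regular, then so is $v_L$. A nondeviant replica is still never a counterexample, so that proof is unchanged.

Finally, run the induction of Appendix A.2 with regularity of $v(t)$ included in $\mathcal E_t$. Its Step 2 propagates regularity. Regularity and the bound $|v(t)|\le3.5\sqrt n$ imply (E1) with $a=1/4$, so $\mathcal A$ is no longer needed. Hence $\mathcal E_{<T}$ has probability $1-o(1)$.

Since $|D(t)-v(t)|=o(\sqrt n)$, we obtain $|D(t)|^2\le16n$ and $N(D(t),r)\ge rn/4$ for all $t<T$. This is the event $\mathcal A$, and Theorem 1 completes the proof. □
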